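# Tail mean excesses and Expected Shortfall for heterogeneous data: Necessary and sufficient conditions for derandomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derandomization theorem of Daouia, Hachem and Stupfler gives sufficient conditions for replacing a deterministic threshold by an order statistic in empirical mean excesses and Expected Shortfall. We give necessary and sufficient conditions, for arbitrary monotone transformations of the data and general rates. A first result allows any dependence. It assumes that the fixed-threshold statistic converges jointly with the exceedance counts, whose limit has no atoms. Our main results remove this assumption for independent arrays, and for sufficiently fast mixing hidden Markov arrays, with arbitrary marginal distributions. They require the standard deviation of the number of exceedances to be of larger order than the range of dependence. In this class, the empirical Expected Shortfall is asymptotically normal if and only if its derandomized version is asymptotically normal and an explicit increment of the quantile function of the average distribution vanishes. We also find all its limit laws. A similar criterion holds for mean excesses, such as the Hill estimator, jointly with their threshold, under a non-cancellation condition. For independent data with a Pareto-type average tail and nondegenerate heterogeneity, we give two explicit conditions that are together equivalent, up to the choice of centering, to the known Gaussian limit.

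**MSC 2020 subject classifications:** 60F05, 62G30, 62G32

**Keywords:** Derandomization, Expected Shortfall, Extreme sums, Heterogeneity, Hill estimator, Markov chains

## 1 Background and main contributions

### 1.1 Derandomization without smoothness or rate assumptions

For $n\ge2$, let $X_1,\dots,X_n$ be real random variables whose joint law may depend on $n$, with order statistics $X_{1:n}\le\dots\le X_{n:n}$. Let $k=k(n)\in\{1,\dots,n-1\}$. Fix $d\ge1$ and let $f_n:\mathbb R\to\mathbb R^d$ have nondecreasing coordinates. Put

$$\widehat e_n(u)=\frac1k\sum_{i=1}^n(f_n(X_i)-f_n(u))\mathbb 1\{X_i>u\},\qquad \widehat{\mathrm{ES}}_n=\frac1k\sum_{i=1}^kf_n(X_{n-i+1:n}).$$

We study the empirical Expected Shortfall $\widehat{\mathrm{ES}}_n$ and the empirical mean excess $\widehat e_n(X_{n-k:n})$. For the logarithm, the latter is the estimator $\widehat\gamma_n(k)$ of Hill [1975]. Derandomization consists in deducing their behavior from that of $\widehat e_n(u_n)$, where $u_n$ is deterministic.

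Norming constants can be absorbed in $f_n$. For arbitrary centerings $m_n\in\mathbb R^d$, we therefore compare

$$S_n=k\,\widehat e_n(u_n)-m_n,\qquad T_n=k(\widehat{\mathrm{ES}}_n-f_n(u_n))-m_n,\qquad H_n=k\,\widehat e_n(X_{n-k:n})-m_n.\tag{1}$$

Theorem 1.1 of Daouia et al. [2026] obtains the limits of $T_n$ and $H_n$ from the joint limit of $S_n$ and the exceedance counts. It is a sufficient condition, for functions with regularly varying derivatives and for the rate $\sqrt k$.

To state an exact version, write $X_i=q_n(Y_i)$ and $u_n=q_n(0)$. Here $q_n$ is nondecreasing on an interval $J_n$ which contains $0$ and the $Y_i$, and whose endpoints tend to $\pm\infty$. An increasing affine $q_n$ is always possible, and Section 2.1 gives a canonical choice. For a scale $s_n>0$, define

$$Z_n(t)=\frac{\#\{i:Y_i>t\}-k}{s_n},\qquad Z_n=Z_n(0),\qquad \tau_n=Y_{n-k:n},$$

so that $X_{n-k:n}=q_n(\tau_n)$. Our criteria involve the deterministic functions

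$$\kappa_n(t)=k\{f_n(q_n(t))-f_n(u_n)\},\qquad g_n(t)=\frac{s_n}{k}\,\kappa_n(t),\qquad t\in J_n.$$

We set them to zero outside $J_n$; this convention plays no asymptotic role.

**Theorem 1.1** (Exact derandomization under arbitrary dependence). *Assume that there is a random vector $(\Theta,\Psi)$, where $\Psi$ has no atoms, such that*

$$\forall t\in\mathbb R,\qquad (S_n,Z_n(t))\xrightarrow{d}(\Theta,\Psi-t).\tag{2}$$

*Let $I$ be the interior of the smallest interval containing $0$ and the support of $\Psi$. Then $(S_n,\tau_n)\xrightarrow{d}(\Theta,\Psi)$, and the following hold.*

*(i) These three statements are equivalent: (a) $T_n\xrightarrow{d}\Theta$; (b) $T_n-S_n\xrightarrow{\mathbb P}0$; (c) $g_n(t)\to0$ for every $t\in I$.*

*(ii) Suppose that $s_n=o(k)$. Then $(H_n,\tau_n)$ converges in distribution if and only if $\kappa_n(\Psi)$ converges in probability, to $\kappa(\Psi)$ say. In that case*

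$$(H_n,T_n,\tau_n)\xrightarrow{d}(\Theta-\kappa(\Psi),\Theta,\Psi)\quad\text{and}\quad H_n+\kappa_n(\tau_n)=T_n=S_n+O_{\mathbb P}(s_n/k).$$

**Remark 1.1** (Recovering Theorem 1.1 of Daouia et al. [2026]). That theorem considers ultimately increasing functions $\phi_1,\dots,\phi_d$ with continuous regularly varying derivatives, with $k\to\infty$, $k/n\to0$ and $u_n\to\infty$. Let $\overline F_n$ be the average survival function. Its assumptions are the following.

- The derandomized mean $\phi_j$-excess has expectation $e_{j,n}\sim c_ju_n\phi_j'(u_n)$, with $c_j>0$.
- For every $t$, $\sqrt k\{k/(n\overline F_n((1+t/\sqrt k)u_n))-1\}\to C_1t+C_2$, with $C_1>0$.
- The relative errors of these mean excesses, and of the empirical survival function at any point $(1+o(1))u_n$, converge jointly at rate $\sqrt k$ to a vector $(\Theta,\Psi_0)$ with continuous marginals.

Modify the $\phi_j$ below a fixed point to make them nondecreasing, and take

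$$f_{n,j}=\frac{\phi_j}{\sqrt k\,e_{j,n}},\qquad m_{n,j}=s_n=\sqrt k,\qquad q_n(t)=u_n\Big(1+\frac{t}{C_1\sqrt k}\Big).$$

Then (2) holds with $\Psi=\Psi_0-C_2$. Local uniformity of regular variation gives $\kappa_{n,j}(t)\to t/(c_jC_1)$. Part (ii) thus yields their conclusions, the constant in their Expected Shortfall limit coming from Karamata's theorem. It also shows that the derandomization error of the $\phi_j$-Expected Shortfall is $O_{\mathbb P}(u_n\phi_j'(u_n)/k)$.

### 1.2 The converse problem

Theorem 1.1 still assumes that the derandomized statistic converges. The harder question is whether anything is lost by this assumption. Could the statistic with a random threshold be asymptotically normal, for some norming, while the derandomized one is not even tight?

For i.i.d. data, Csörgő et al. [1991] found all subsequential limit laws of the sum of the $k$ largest observations, and an exact criterion for its asymptotic normality. This is the closest earlier work on the converse. Stigler [1973] and Griffin and Pruitt [1989] give related results for trimmed sums. The shape of our limit laws, and the use of Cramér's theorem to single out the Gaussian ones, come from this literature. Its methods rely on identical distributions, which allow a reduction to uniform order statistics.

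Beyond the i.i.d. case, the results we know of are sufficient conditions. They include Hsing [1991] for stationary sequences and Scheffel et al. [2026] for long memory series. For heterogeneous data, they include Einmahl and He [2023], He and Einmahl [2024] and Daouia et al. [2026].

Theorems 2.1 and 2.2 answer the converse question for independent arrays and for a class of nonstationary hidden Markov arrays, when the number of exceedances fluctuates on a larger scale than the range of dependence. They assume no moments, continuity, regular variation or asymptotic negligibility of the summands. To our knowledge, they are new already for independent, non-identically distributed data. The main tool is Lemma A.3. It shows that any tight additive functional of such an array is asymptotically a deterministic multiple of the exceedance count plus an independent term.

Section 2 states these results and two applications. Section 3 treats two models and shows that the assumptions cannot simply be dropped. The proofs are in Appendices A to C.

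## 2 Exact limit theory for heterogeneous data

### 2.1 Model and assumptions

Let $F_n(x)=n^{-1}\sum_i\mathbb P(X_i\le x)$, with left-continuous inverse $F_n^{-1}$. Take i.i.d. standard uniform variables $U_i$, independent of everything else, and put

$$P_i=F_n(X_i-)+U_i\{F_n(X_i)-F_n(X_i-)\}.$$

If the index $i$ is drawn uniformly at random, then $X_i$ has law $F_n$. By the distributional transform [Rüschendorf, 2009], $P_i$ is then uniform and $X_i=F_n^{-1}(P_i)$ almost surely. Hence this identity holds for each fixed $i$, and $\sum_i\mathbb P(P_i>p)=n(1-p)$.

In Sections 2.1 to 2.3 we use the canonical representation

$$s_n^2=\operatorname{Var}\#\{i:P_i>1-k/n\},\qquad Y_i=\frac{nP_i-n+k}{s_n},\qquad q_n(t)=F_n^{-1}\Big(1-\frac{k-s_nt}{n}\Big),$$

with $J_n=(-(n-k)/s_n,\,k/s_n)$. Thus $u_n=F_n^{-1}(1-k/n)$, $\operatorname{Var}Z_n=1$, and $\mathbb EZ_n(t)=-t$ on $J_n$. The $U_i$ only break ties. When $F_n(u_n)=1-k/n$, $s_n^2$ is the variance of the number of observations above $u_n$.

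Our only model assumption is the following, where $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

$\mathcal M$ For each $n$, there is a possibly inhomogeneous Markov chain $\eta_1,\dots,\eta_n$ on standard Borel spaces such that each $X_i$ is a measurable function of $\eta_i$. Let

$$\beta_n(j)=\max_i d_{\rm TV}\big(\mathbb P_{(\eta_i,\eta_{i+j})},\ \mathbb P_{\eta_i}\otimes\mathbb P_{\eta_{i+j}}\big),$$

with $\beta_n(j)=0$ for $j\ge n$. There are integers $r_n\ge1$ such that

$$\frac{s_n}{r_n}\to\infty\qquad\text{and}\qquad \frac n{r_n}\sum_{j\ge1}\beta_n(jr_n)\to0.$$

**Remark 2.1** (On assumption $\mathcal M$). Whatever the marginal distributions, $\mathcal M$ holds in each of these cases.

- The data are independent and $s_n\to\infty$.
- The data form independent blocks of at most $r_n=o(s_n)$ consecutive observations, with any dependence inside blocks. Take for $\eta_i$ the block containing $X_i$.
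- Each $X_i$ is a function of a moving window of $r_n=o(s_n)$ independent innovations. Take for $\eta_i$ the window.
- The data are functions of a Markov chain with $\beta_n(j)\le C\rho^j$, where $\rho<1$, and $s_n/\log n\to\infty$.
- The same holds with $\beta_n(j)\le Cj^{-p}$, where $p>1$, and $s_n/n^{1/(p+1)}\to\infty$.

Lemma A.2 shows that $\mathcal M$ implies $s_n=o(\min(k,n-k))$. We do not assume that $k/n\to0$, or that $s_n^2$ has order $k$.

In a mean excess, the fluctuation of the threshold can cancel that of the sum of excesses. The next condition rules this out.

$\mathcal{NC}$ There is no coordinate $j$, subsequence and sequence of constants $\rho_n\to\infty$ for which $S_{n,j}/\rho_n-Z_n\xrightarrow{\mathbb P}0$.

Under $\mathcal M$, this condition holds whenever $(S_n)$ is tight. It is not needed for Expected Shortfall.

### 2.2 Asymptotics of mean excesses and Expected Shortfall

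Throughout, $Z$ is standard normal. A sequence of functions is *pointwise bounded* if its values at each fixed $t$ form a bounded sequence.

**Theorem 2.1** (Converse derandomization and limit laws). *Assume $\mathcal M$. Then $Z_n\xrightarrow{d}Z$ and $\tau_n-Z_n\xrightarrow{\mathbb P}0$. For every choice of $(f_n)$ and $(m_n)$, the following hold.*

*(i) $(T_n)$ is tight if and only if $(S_n)$ is tight and $(g_n)$ is pointwise bounded. In that case*

$$T_n=S_n-\int_0^{Z_n}g_n(t)\,dt+o_{\mathbb P}(1).$$

*(ii) $(H_n)$ is tight and $\mathcal{NC}$ holds if and only if $(S_n)$ is tight and $(\kappa_n)$ is pointwise bounded.*

*(iii) In case (i), every subsequence has a further subsequence along which $g_n\to g$ pointwise and*

$$(S_n,T_n,\tau_n)\xrightarrow{d}\Big(W+vZ,\ W+vZ-\int_0^Zg(t)\,dt,\ Z\Big),$$

*where $v\in\mathbb R^d$ is constant and $W$ is independent of $Z$. In case (ii), the same holds with $\kappa_n\to\kappa$ and $(S_n,H_n,\tau_n)\xrightarrow{d}(W+vZ,\,W+vZ-\kappa(Z),\,Z)$.*

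*For $d=1$, the possible limits of $(T_n,\tau_n)$ over all arrays satisfying $\mathcal M$ are exactly the laws of $(W+\psi(Z),Z)$. Here $W$ is any real random variable independent of $Z$, and $\psi:\mathbb R\to\mathbb R$ is any concave function.*

We call a sequence of random vectors *asymptotically Gaussian* if it is tight and all its subsequential limits are Gaussian, possibly degenerate.

**Theorem 2.2** (Exact criteria for asymptotic normality). *Assume $\mathcal M$.*

*(i) $(T_n)$ is asymptotically Gaussian if and only if $(S_n)$ is asymptotically Gaussian and $g_n(t)\to0$ for every $t$. In that case $T_n=S_n+o_{\mathbb P}(1)$, and $(T_n,\tau_n)$ is asymptotically Gaussian. In particular,*

$$T_n\xrightarrow{d}\mathcal N(\mu,\Sigma)\iff S_n\xrightarrow{d}\mathcal N(\mu,\Sigma)\ \text{ and }\ g_n(t)\to0\text{ for every }t.$$

*(ii) $(H_n,\tau_n)$ is asymptotically Gaussian and $\mathcal{NC}$ holds if and only if $(S_n)$ is asymptotically Gaussian, $\kappa_n(1)=O(1)$, and $\kappa_n(t)-t\kappa_n(1)\to0$ for every $t$. In that case*

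$$H_n=S_n-\kappa_n(1)Z_n+o_{\mathbb P}(1).$$

*(iii) Let $x_n\in\mathbb R$ and $c_n>0$. Then $(X_{n-k:n}-x_n)/c_n\xrightarrow{d}Z$ if and only if $(q_n(t)-x_n)/c_n\to t$ for every $t$. In that case $(X_{n-k:n}-x_n)/c_n=\tau_n+o_{\mathbb P}(1)$.*

Part (iii) is the analogue of Smirnov's classical criterion for i.i.d. order statistics. Whenever the threshold is asymptotically normal, it allows $\tau_n$ to be replaced by the standardized threshold in all the statements above.

**Remark 2.2** (Scope). The centerings are free, so these criteria describe fluctuations. Centering at a limiting parameter, such as the extreme value index, also requires control of the bias of $S_n$. Part (ii) concerns the mean excess jointly with its threshold. We do not claim the converse statements for mixing arrays without a Markov representation as in $\mathcal M$.

### 2.3 Application 1: A Lindeberg–Feller theorem for Expected Shortfall

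Let $\mathrm{ES}_n=(n/k)\int_{1-k/n}^1f_n(F_n^{-1}(p))\,dp$ be the Expected Shortfall of the average distribution.

**Corollary 2.1** (Independent data with finite variance). *Let $d=1$, let the $X_i$ be independent, and suppose that $s_n\to\infty$. Put $V_i=(f_n(X_i)-f_n(u_n))_+$. Assume that $\sum_i\operatorname{Var}V_i=1$ and $\max_i\operatorname{Var}V_i\to0$. Then $k(\widehat{\mathrm{ES}}_n-\mathrm{ES}_n)\xrightarrow{d}Z$ if and only if, for all $\epsilon,t>0$,*

$$\sum_i\mathbb E\big[(V_i-\mathbb EV_i)^2\mathbb 1\{|V_i-\mathbb EV_i|>\epsilon\}\big]\to0\quad\text{and}\quad s_n\{f_n(q_n(t))-f_n(q_n(-t))\}\to0.$$

### 2.4 Application 2: Pareto-type average tails

We now find the exact conditions for the Gaussian limit in Theorem 2.1 of Daouia et al. [2026]. In this subsection, $k\to\infty$, and $u_n$ in (1) is any sequence tending to infinity. Put $p_i(x)=\mathbb P(X_i>u_nx)$.

$\mathcal H(\gamma,R)$ The $X_i$ are independent, $\gamma>0$, and for all $x,y>0$,

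$$\frac1k\sum_ip_i(x)\to x^{-1/\gamma},\qquad\frac1k\sum_ip_i(x)p_i(y)\to R(x^{-1/\gamma},y^{-1/\gamma}).$$

Let $\phi_1,\dots,\phi_d$ be nondecreasing. Near infinity, suppose that $\phi_j'$ is continuous, positive and regularly varying with index $a_j-1$, where $0\le2a_j\gamma<1$. Set

$$c_j=\frac\gamma{1-a_j\gamma},\qquad f_{n,j}=\frac{\phi_j}{c_j\sqrt k\,u_n\phi_j'(u_n)}.$$

Let $\mathbb W$ be a centered Gaussian process on $[1,\infty)$ with covariance $(x\vee y)^{-1/\gamma}-R(x^{-1/\gamma},y^{-1/\gamma})$. For $\mu\in\mathbb R$, put

$$\Theta_j=\frac1{c_j}\int_1^\infty x^{a_j-1}\mathbb W(x)\,dx,\qquad\Psi=\mu+\mathbb W(1).$$

Finally, let $X_i'$ be an independent copy of $X_i$. For $A\ge1$, put $\Delta_i(A)=f_n(X_i\vee Au_n)-f_n(X_i'\vee Au_n)$. The two conditions are:

$$\mathcal T(\mu)\qquad\forall t\in\mathbb R,\quad \frac1{\sqrt k}\Big(\sum_ip_i(1+\gamma t/\sqrt k)-k\Big)\to\mu-t,$$

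$$\mathcal U\qquad\lim_{A\to\infty}\limsup_{n\to\infty}\sum_i\mathbb E\min(1,|\Delta_i(A)|^2)=0.$$

**Theorem 2.3** (Exact conditions for heterogeneous heavy-tailed data). *In this setting, assume $\mathcal H(\gamma,R)$ with $R(1,1)<1$. There are centerings $m_n$ such that*

$$\Big(H_n,\ \sqrt k\Big(\frac{X_{n-k:n}}{u_n}-1\Big)\Big)\xrightarrow{d}\big((\Theta_j-(1-a_j\gamma)\Psi)_{1\le j\le d},\ \gamma\Psi\big)\tag{3}$$

*if and only if $\mathcal T(\mu)$ and $\mathcal U$ hold. Under $\mathcal T(\mu)$, condition $\mathcal U$ is also equivalent to the existence of $m_n$ such that $T_n\xrightarrow{d}\Theta$. If $\mathcal U$ holds with $|\Delta_i(A)|^2$ in place of the minimum, one may take $m_n=k\,\mathbb E\widehat e_n(u_n)$.*

**Remark 2.3** (Comparison with existing results). The limit in (3) is the Gaussian law in Theorem 2.1 of Daouia et al. [2026]. That theorem uses a second-order condition, a weighted $L^1$ condition and a bias condition, and it assumes the limits in $\mathcal H(\gamma,R)$ along every intermediate sequence. Here a single sequence is involved, and no moment needs to exist. Section 3.2 gives an example of the excluded case $R(1,1)=1$, in which their limit is a point mass.

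## 3 Examples of models covered, and limits of the framework

### 3.1 Contaminated samples

Let the data be independent. Suppose that $n-n_1$ observations have survival function $x^{-1/\gamma}$ and $n_1$ have survival function $x^{-1/\xi}$, for $x\ge1$, where $\xi>\gamma>0$. Put $u_n=(n/k)^\gamma$ and $\nu_n=n_1(k/n)^{\gamma/\xi}$.

**Theorem 3.1** (Exact tolerance to contamination). *Suppose that $\gamma<1/2$, $k\to\infty$, $k/n\to0$ and $\nu_n/\sqrt k\to\mu\in[0,\infty)$. There are constants $x_n$ such that*

$$\frac{\sqrt k}{u_n}\Big(\frac1k\sum_{i=1}^kX_{n-i+1:n}-x_n\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{2\gamma^2}{(1-\gamma)(1-2\gamma)}\Big)$$

*if and only if $\nu_n=o(k^{1/(2\xi)})$. This condition is automatic when $\xi<1$.*

When $n_1\to\infty$, Theorem 3.1(iii) of Daouia et al. [2026], which also identifies the bias, requires $\xi<1/2$ and $n_1=O(n^{\gamma/\xi})$.

### 3.2 Heterogeneous scales with vanishing noise

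Let $X_i=(n/i)^\gamma\exp(\gamma\epsilon_nV_i)$, where $\gamma>0$, $\epsilon_n>0$, and the $V_i$ are i.i.d. standard uniform.

**Theorem 3.2** (A rate faster than $\sqrt k$). *If $k\to\infty$, $k/n\to0$, $\epsilon_n\to0$ and $k\epsilon_n/\log^2k\to\infty$, then*

$$\sqrt{6k/\epsilon_n}\,(\widehat\gamma_n(k)-\gamma)\xrightarrow{d}\mathcal N(0,\gamma^2).$$

### 3.3 Two counterexamples

*In Theorem 2.2(i), $r_n=o(s_n)$ cannot be weakened to $r_n=O(s_n)$.* Let $V_1,V_2$ be independent with distribution function $\Phi^{1/2}$, where $\Phi$ is that of $Z$, and let $u$ be their median. Take $n=2k$, with $k$ copies of $V_1$ followed by $k$ copies of $V_2$. The mixing condition holds with $r_n=k$, and $s_n=k/\sqrt2$.

For $f_n(x)=x/k$ and $m_n=-u$, the variable $T_n=V_1\vee V_2$ is exactly standard normal. However, $S_n=u+(V_1-u)_++(V_2-u)_+$ has a fixed law with an atom of mass $1/4$.

*Condition $\mathcal{NC}$ cannot be deleted from Theorem 2.1(ii).* Let $k\to\infty$, $k/n\to0$ and $\epsilon_n=k^{-1/4}$, and define $x_n$ by $ne^{-x_n}=k(1-\epsilon_n)$. For i.i.d. standard exponential $V_i$, put $X_i=V_i\wedge x_n+\mathbb 1\{V_i>x_n\}$.

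Given $V_{n-k:n}=x<x_n$, the $k$ unordered excesses are i.i.d. with mean $1$ and variance $1-e^{x-x_n}$. Also $x_n-V_{n-k:n}=\epsilon_n(1+o_{\mathbb P}(1))$. Thus $(H_n)$ is tight for $f_n(x)=x/\sqrt{k\epsilon_n}$ and $m_n=\sqrt{k/\epsilon_n}$. However, $\kappa_n(1)\sim\epsilon_n^{-1/2}\to\infty$.

## A Auxiliary results

We use three classical facts.

- **Helly's theorem.** A pointwise bounded sequence of nondecreasing functions $\lambda_n$ has a subsequence converging pointwise to some $\lambda$. Along it, $\lambda_n(t_n)\to\lambda(t)$ whenever $t_n\to t$ and $t$ is an interior continuity point of $\lambda$. The extended continuous mapping theorem therefore applies when the limiting argument has no atoms.
- **Cramér's theorem.** If a sum of two independent random vectors is Gaussian, so is each of them.
- **The concentration inequality of Esseen [1968].** For independent real $V_j$ with independent copies $V_j'$, and an absolute constant $C$,

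$$\mathbb P\Big(\Big|\sum_jV_j\Big|\le1\Big)\le C\Big(\sum_j\mathbb E\min(1,(V_j-V_j')^2)\Big)^{-1/2}.\tag{4}$$

Put $D_n=S_n-T_n$. In the next lemma, the inequality $D_n\ge0$ reflects the variational formula of Rockafellar and Uryasev [2000]. The upper bound is an empirical version of Theorem 2.1 of Wei and Zitikis [2022].

**Lemma A.1** (The derandomization error). *(i) In each coordinate, for all $t\in J_n$,*

$$\max\{0,Z_n(t)g_n(t)\}\le D_n\le Z_n\,g_n(\tau_n),\tag{5}$$

$$|S_n-H_n-\kappa_n(\tau_n)|\le\frac{s_n}k|Z_n|\,|\kappa_n(\tau_n)|.\tag{6}$$

*(ii) Suppose that $(Z_n)$ is tight and $Z_n(t)-Z_n\xrightarrow{\mathbb P}-t$ for every $t$. Then $\tau_n-Z_n\xrightarrow{\mathbb P}0$. If also $(g_n)$ is pointwise bounded, then $D_n=\int_0^{Z_n}g_n+o_{\mathbb P}(1)$.*

*Proof.* We may take $d=1$. Let $Y_{(1)}\ge\dots\ge Y_{(n)}$ be the ordered $Y_i$. For $0\le k+s_nz<n$, put $\tau(z)=Y_{(\lfloor k+s_nz\rfloor+1)}$. This function is nonincreasing, $\tau(0)=\tau_n$, and

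$$\tau(z)\le t\iff Z_n(t)\le z.\tag{7}$$

Exactly $k+s_nZ_n$ of the $Y_i$ are positive. Hence, with an oriented integral,

$$D_n=\frac1{s_n}\Big(\sum_{i\le k+s_nZ_n}g_n(Y_{(i)})-\sum_{i\le k}g_n(Y_{(i)})\Big)=\int_0^{Z_n}g_n(\tau(z))\,dz.\tag{8}$$

For $z$ strictly between $0$ and $Z_n$, the value $\tau(z)$ lies between $0$ and $\tau_n$, and $Z_n\tau(z)\ge0$. This gives $0\le D_n\le Z_ng_n(\tau_n)$.

If $t>0$ and $Z_n(t)>0$, then $Z_n(t)\le Z_n$ and $\tau(z)>t$ on $(0,Z_n(t))$. If $t<0$ and $Z_n(t)<0$, then $Z_n(t)\ge Z_n$ and $\tau(z)\le t$ on $(Z_n(t),0)$. In both cases (8) gives $D_n\ge Z_n(t)g_n(t)$. In all other cases this product is nonpositive. This proves (5), and (6) follows because $S_n-H_n=\kappa_n(\tau_n)+D_n$.

For (ii), monotonicity makes the assumed convergence locally uniform in $t$. Fix $K>0$ and $\epsilon\in(0,1)$. Consider the event where $|Z_n|\le K$ and

$$\sup_{|t|\le K+1}|Z_n(t)-Z_n+t|<\epsilon.$$

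On it, (7) gives $|\tau(z)-(Z_n-z)|\le\epsilon$ for $z=0$ and for $z$ strictly between $0$ and $Z_n$. Thus $|\tau_n-Z_n|\le\epsilon$, and by (8),

$$\Big|D_n-\int_0^{Z_n}g_n\Big|\le\int_{-K}^K\{g_n(y+\epsilon)-g_n(y-\epsilon)\}\,dy\le2\epsilon\{g_n(K+1)-g_n(-K-1)\}.$$

Let $n\to\infty$, then $\epsilon\to0$, then $K\to\infty$. ∎

The next lemma conditions the chain on the endpoints of blocks. This is a familiar device, used for instance by Peligrad [2019]. No observation is discarded, which matters here because a single summand may dominate $S_n$.

**Lemma A.2** (Reduction to independent variables). *Assume $\mathcal M$ and use the canonical representation. Write $r=r_n$ and $B=\lceil n/r\rceil$. There are independent random elements $\varepsilon_0,\dots,\varepsilon_B$ and $J_n$-valued variables $Y_1^*,\dots,Y_n^*$ with these properties.*

*(a) The block $(Y_i^*:(b-1)r<i\le br\wedge n)$ is a function of $(\varepsilon_{b-1},\varepsilon_b)$.*

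*(b) The total variation distance between the laws of $(Y_i)$ and $(Y_i^*)$ tends to $0$.*

*(c) The analogue $Z_n^*$ of $Z_n$ satisfies $\mathbb EZ_n^*\to0$ and $\operatorname{Var}Z_n^*\to1$.*

*Moreover, $s_n=o(\min(k,n-k))$ and $Z_n(t)-Z_n\xrightarrow{\mathbb P}-t$ for every $t$.*

*Proof.* Include $U_i$ in the state $\eta_i$, and add constant states at time $0$ and after time $n$. This leaves $\beta_n$ unchanged and makes $Y_i$ a function of $\eta_i$. Since $r=o(s_n)$ and $s_n\le n$, we have $B\le2n/r$ for large $n$. Hence $B\sum_j\beta_n(jr)\to0$.

Given $(\eta_{br})_{0\le b\le B}$, the blocks of $(Y_i)$ are independent, and block $b$ has a law $K_b(\eta_{(b-1)r},\eta_{br};\cdot)$. Fix everywhere defined versions of these kernels. Let the $\eta_{br}^*$ be independent, with the same marginal laws as the $\eta_{br}$. Generate block $b$ of $(Y_i^*)$ from $K_b(\eta^*_{(b-1)r},\eta^*_{br};\cdot)$, using an independent uniform variable $\omega_b$. Then (a) holds with $\varepsilon_b=(\eta_{br}^*,\omega_b)$.

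By the Markov property, making $\eta_{br}$ independent of $(\eta_0,\eta_r,\dots,\eta_{(b-1)r})$ changes their joint law by at most $\beta_n(r)$ in total variation. By induction, the laws of any $h$ consecutive blocks in the two arrays are within $h\beta_n(r)$ of each other. Taking $h=B$ gives (b).

For an interval $A$, let $N(A)$ and $N^*(A)$ count the $Y_i$ and the $Y_i^*$ in $A$. Taking $h=1$ gives

$$|\mathbb EN^*(A)-\mathbb EN(A)|\le n\beta_n(r)=o(r),\tag{9}$$

uniformly in $A$. In particular, $\mathbb EZ_n^*\to0$.

The counts in single blocks lie in $[0,r]$. For equal or adjacent blocks, their covariances in the two arrays differ by $O(r^2\beta_n(r))$. For block indices at distance $j+1\ge2$, the starred covariance is zero. By the Markov property, the unstarred one is at most $r^2\beta_n(jr)$ in absolute value. Summing,

$$|\operatorname{Var}N^*(A)-\operatorname{Var}N(A)|=O\Big(r^2B\sum_j\beta_n(jr)\Big)=o(r^2),$$

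which proves (c).

The starred block counts are 1-dependent and lie in $[0,r]$. With (9), this gives

$$\operatorname{Var}N^*(A)\le3r\,\mathbb EN^*(A)\le3r\{\mathbb EN(A)+o(r)\}.\tag{10}$$

Take $A=(0,\infty)$ and its complement. We get $s_n^2(1+o(1))\le3r\min(k,n-k)$, so $s_n=o(\min(k,n-k))$.

In particular, any fixed $t$ eventually belongs to $J_n$. The half-open interval $A$ between $0$ and $t$ then has $\mathbb EN(A)=s_n|t|$. By (9) and (10), $Z_n^*(t)-Z_n^*\to-t$ in $L^2$. The last assertion follows from (b). ∎

**Lemma A.3** (Splitting off the count). *For each $n$, let $\varepsilon_0,\dots,\varepsilon_B$ be independent, and let*

$$S_n=\sum_{b=1}^By_b(\varepsilon_{b-1},\varepsilon_b),\qquad Z_n=\sum_{b=1}^Bz_b(\varepsilon_{b-1},\varepsilon_b),$$

*where all objects may depend on $n$ and the $y_b$ are arbitrary measurable $\mathbb R^d$-valued functions. Assume that*

$$|z_b|\le\delta_n\to0,\qquad\mathbb EZ_n\to0,\qquad\operatorname{Var}Z_n\to1,\qquad\liminf_n\mathbb P(|S_n|\le1)>0.$$

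*Then there is a bounded deterministic sequence $(v_n)$ such that $W_n=S_n-v_nZ_n$ satisfies*

$$\mathbb Ee^{\mathrm it\cdot W_n+\mathrm i\theta Z_n}-e^{-\theta^2/2}\,\mathbb Ee^{\mathrm it\cdot W_n}\to0\qquad(t\in\mathbb R^d,\ \theta\in\mathbb R).\tag{11}$$

*Proof.* **Step 1: cutting where $Z_n$ has little variance.** The Hoeffding decomposition gives

$$Z_n-\mathbb EZ_n=\sum_bz_b'(\varepsilon_b)+\sum_bz_b''(\varepsilon_{b-1},\varepsilon_b),$$

where

$$z_b'=\mathbb E(Z_n\mid\varepsilon_b)-\mathbb EZ_n,\qquad z_b''=z_b-\mathbb E(z_b\mid\varepsilon_{b-1})-\mathbb E(z_b\mid\varepsilon_b)+\mathbb Ez_b.$$

These terms are centered, mutually orthogonal and bounded by $4\delta_n$.

Let $L=\lceil\delta_n^{-1/2}\rceil$, which is at least $2$ for large $n$. Each term involves at most two residue classes of indices modulo $L$. So there is a class $\mathcal C$ such that the terms involving it have total variance at most $2\operatorname{Var}(Z_n)/L$.

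The indices outside $\mathcal C$ form runs of fewer than $L$ consecutive integers. Let $\zeta_j$ be the sum of the terms involving only run $j$, and put $\sigma_j^2=\mathbb E\zeta_j^2$. The $\zeta_j$ are centered, independent, and independent of $\mathcal G=\sigma(\varepsilon_b:b\in\mathcal C)$. Moreover,

$$|\zeta_j|\le\delta_n':=8L\delta_n\to0,\qquad\sum_j\sigma_j^2\to1,\qquad Z_n=\sum_j\zeta_j+o_{\mathbb P}(1).$$

Each pair $\{b-1,b\}$ meets exactly one run. Grouping the $y_b$ accordingly gives $S_n=\sum_jA_j$. Here $A_j$ depends only on the variables of run $j$ and of its adjacent indices in $\mathcal C$. Given $\mathcal G$, the pairs $(A_j,\zeta_j)$ are independent.

**Step 2: truncated second moments.** Take independent copies of all $\varepsilon_b$ with $b\notin\mathcal C$, and let $A_j'$ be $A_j$ computed with these copies. Let $\mathbb E'$ denote conditional expectation given $\mathcal G$ and the copies. With $\chi(x)=x\mathbb 1\{|x|\le1\}$, put

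$$\widetilde A_j=A_j-A_j',\qquad\ell_j=\mathbb E'\min(1,|\widetilde A_j|^2),\qquad\alpha_j=\mathbb E'[\chi(\widetilde A_j)\zeta_j],\qquad\Lambda_n=\sum_j\mathbb E\ell_j.$$

We claim that $\Lambda_n=O(1)$. The variables $\bar\ell_j=\mathbb E(\ell_j\mid\mathcal G)$ are 1-dependent and lie in $[0,1]$. Their sum therefore has mean $\Lambda_n$ and variance at most $3\Lambda_n$. If $\Lambda_n\to\infty$ along a subsequence, then $\sum_j\bar\ell_j\to\infty$ in probability along it. Apply (4) conditionally on $\mathcal G$, to the coordinate for which its bound is smallest. This gives

$$\mathbb P(|S_n|\le1\mid\mathcal G)\le C\sqrt d\,\Big(\sum_j\bar\ell_j\Big)^{-1/2}\xrightarrow{\mathbb P}0,$$

contrary to our assumption. The claim follows, and so $\sum_j\ell_j=O_{\mathbb P}(1)$.

By the Cauchy–Schwarz inequality, $|\alpha_j|\le\sigma_j\sqrt{\ell_j}$. Hence $v_n:=\sum_j\mathbb E\alpha_j$ is bounded. Since the $\alpha_j$ are 1-dependent,

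$$\mathbb E\Big|\sum_j\alpha_j-v_n\Big|^2\le3\sum_j\mathbb E|\alpha_j|^2\le3(\delta_n')^2\Lambda_n\to0.\tag{12}$$

**Step 3: characteristic functions.** Fix $t$ and let $\theta$ range over a bounded set. All implied constants below are deterministic and uniform in $j$, $n$ and $\theta$. Put

$$\varphi_j=\mathbb E'e^{\mathrm it\cdot\widetilde A_j},\qquad w_j=\theta^2\sigma_j^2/2+\theta\,t\cdot\alpha_j.$$

We have $\mathbb E'(e^{\mathrm i\theta\zeta_j}-1)=-\theta^2\sigma_j^2/2+O(\delta_n'\sigma_j^2)$. Also $e^{\mathrm it\cdot x}-1=\mathrm it\cdot\chi(x)+O(\min(1,|x|^2))$, so

$$\mathbb E'[(e^{\mathrm it\cdot\widetilde A_j}-1)(e^{\mathrm i\theta\zeta_j}-1)]=-\theta\,t\cdot\alpha_j+O(\delta_n'\sigma_j\sqrt{\ell_j}+\delta_n'\ell_j).$$

Consequently,

$$\mathbb E'e^{\mathrm it\cdot\widetilde A_j+\mathrm i\theta\zeta_j}=\varphi_j-w_j+O(\delta_n'(\sigma_j^2+\ell_j))=\varphi_je^{-w_j}+O(\delta_n'(\sigma_j^2+\ell_j)).$$

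The second equality uses $|1-\varphi_j|=O(\sqrt{\ell_j})$, $|w_j|=O(\sigma_j^2+\sigma_j\sqrt{\ell_j})$ and $\sigma_j\le\delta_n'$.

The left-hand side and $\varphi_je^{-w_j}$ both have modulus at most $e^{|w_j|}$, and $\sum_j|w_j|=O_{\mathbb P}(1)$. Their products over $j$ therefore differ by $O_{\mathbb P}(\delta_n')$. Multiply these products by $\exp(\mathrm it\cdot\sum_jA_j')$ and use (12). For every bounded sequence $(\theta_n)$, we obtain

$$\mathbb E'e^{\mathrm it\cdot S_n+\mathrm i\theta_n\sum_j\zeta_j}-e^{-\theta_n^2/2-\theta_nt\cdot v_n}\,\mathbb E'e^{\mathrm it\cdot S_n}\xrightarrow{\mathbb P}0.$$

This difference is bounded, so we may take expectations and then replace $\sum_j\zeta_j$ by $Z_n$. The choice $\theta_n=\theta-t\cdot v_n$ gives

$$\mathbb Ee^{\mathrm it\cdot W_n+\mathrm i\theta Z_n}=e^{-\theta^2/2}\,e^{(t\cdot v_n)^2/2}\,\mathbb Ee^{\mathrm it\cdot S_n}+o(1).$$

Comparing with the same formula at $\theta=0$ proves (11). ∎

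**Lemma A.4** (Consequences for the derandomized statistic). *Assume $\mathcal M$. Then $Z_n\xrightarrow{d}Z$, and the following hold for any $(f_n)$ and $(m_n)$.*

*(i) Every subsequential limit in distribution of $(S_n,Z_n)$ has the form $(W+vZ,Z)$, with $v$ constant and $W$ independent of $Z$.*

*(ii) Suppose that $\liminf\mathbb P(|S_n|\le1)>0$. For every nonempty bounded open interval $A$, there is $K$ such that $\liminf\mathbb P(|S_n|\le K,\ Z_n\in A)>0$.*

*Proof.* Both $Z_n$ and $S_n=s_n^{-1}\sum_ig_n(Y_i)\mathbb 1\{Y_i>0\}-m_n$ are additive functions of the $Y_i$. By Lemma A.2(b), we may replace the $Y_i$ by the $Y_i^*$. The sums then have the form required in Lemma A.3, with $\delta_n=r_n/s_n$. Applying that lemma with all $y_b=0$ gives $Z_n\xrightarrow{d}Z$.

For (i), apply Lemma A.3 along the subsequence to $S_n/K$, with $K$ large. Extract a convergent subsequence of $(v_n)$. By (11), the limiting characteristic function factorizes.

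For (ii), put $\pi_n=\exp(-|W_n|^2/2)$. Since $(v_nZ_n)$ is tight, $\liminf\mathbb E\pi_n>0$. Integrating (11) in $t$ against the standard Gaussian density gives

$$\mathbb E(\pi_ne^{\mathrm i\theta Z_n})/\mathbb E\pi_n\to e^{-\theta^2/2}.$$

By Lévy's continuity theorem, $\mathbb E(\pi_n\mathbb 1\{Z_n\in A\})/\mathbb E\pi_n\to\mathbb P(Z\in A)>0$. Now

$$\mathbb P(|W_n|\le K,\ Z_n\in A)\ge\mathbb E(\pi_n\mathbb 1\{Z_n\in A\})-e^{-K^2/2},$$

which has a positive lower limit for large $K$. As $v_nZ_n$ is uniformly bounded on $\{Z_n\in A\}$, (ii) follows. ∎

## B Proofs of the main results

**Proof of Theorem 1.1.** We start with the usual inversion, as in Hsing [1991] and Daouia et al. [2026]. Suppose that no coordinate of $x$ is an atom of the corresponding coordinate of $\Theta$. By (7) and (2),

$$\mathbb P(S_n\le x,\tau_n\le t)=\mathbb P(S_n\le x,Z_n(t)\le0)\to\mathbb P(\Theta\le x,\Psi\le t).$$

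Hence $(S_n,\tau_n)\xrightarrow{d}(\Theta,\Psi)$. Note that $\mathbb P(\Psi\in I)=1$. Also, $\mathbb P(\Psi>t)>0$ for positive $t\in I$, and $\mathbb P(\Psi<t)>0$ for negative $t\in I$.

(i) Under (c), monotonicity gives $g_n(\tau_n)\xrightarrow{\mathbb P}0$, and (5) gives (b). Clearly (b) implies (a).

Assume (a) and fix a coordinate. The variable $\arctan S_n-\arctan T_n$ is nonnegative by (5), and its expectation tends to $0$. Since both sequences are tight, (b) follows.

Assume (b) and let $t\in I$ be positive. For some $\epsilon>0$, $\liminf\mathbb P(Z_n(t)>\epsilon)>0$. On this event, $D_n\ge\epsilon g_n(t)\ge0$ in each coordinate. Hence $g_n(t)\to0$. Negative $t$ are treated in the same way, so (c) holds.

(ii) If $(H_n,\tau_n)$ converges, then $(\kappa_n(\tau_n))$ is tight by (6). If $\kappa_n(\Psi)$ converges in probability, it is tight. In either case, monotonicity shows that $\kappa_n(t)$ is bounded for each $t\in I$. We may therefore assume this boundedness. Then (5) gives $D_n=O_{\mathbb P}(s_n/k)$.

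By Helly's theorem, every subsequence has a further subsequence along which $\kappa_n\to\kappa$ on $I$. Along it, $\kappa_n(\Psi)\to\kappa(\Psi)$ almost surely, and

$$(H_n,T_n,\tau_n)\xrightarrow{d}(\Theta-\kappa(\Psi),\Theta,\Psi).$$

Two such functions $\kappa$ give the same law of $(\Theta-\kappa(\Psi),\Psi)$ if and only if they agree almost surely at $\Psi$. To see this, condition on $\Psi$ and note that no probability law is invariant under a nonzero translation. Both properties in (ii) are thus equivalent to the almost sure agreement of all these limits. ∎

**Proof of Theorem 2.1.** The first assertions follow from Lemmas A.2, A.4 and A.1(ii). So does the expansion in (i), once $(g_n)$ is pointwise bounded. The "if" parts of (i) and (ii) follow from (5) and (6), since tightness of $(S_n)$ implies $\mathcal{NC}$. Under the conditions of those "if" parts, (iii) follows from Helly's theorem, Lemma A.4(i), the expansion in (i), and (6).

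We prove the two "only if" parts together, one coordinate at a time. Let $(V_n,\lambda_n)$ denote $(T_n,g_n)$ in case (i) and $(H_n,\kappa_n)$ in case (ii). Suppose that $(V_n)$ is tight, and define

$$\rho_n=\min\{\rho\ge1:\mathbb P(|S_n|\le\rho)\ge1/2\}.$$

**Step 1: $(\lambda_n/\rho_n)$ is pointwise bounded.** Fix $t\ne0$. By Lemma A.4(ii), applied to $S_n/\rho_n$, there is $K$ such that the event

$$\{|S_n|\le K\rho_n,\quad 2<\operatorname{sign}(t)(Z_n-t)<3\}$$

has probability bounded away from zero for large $n$. For a large constant $K'$ and all large $n$, it therefore meets, with positive probability, the event

$$\{|V_n|\le K',\quad|Z_n(t)-Z_n+t|\le1,\quad|\tau_n-Z_n|\le1\}.$$

On the intersection, $\operatorname{sign}(t)Z_n(t)\ge1$ and $\operatorname{sign}(t)(\tau_n-t)>0$. Then (5) gives $|g_n(t)|\le|S_n-T_n|$. Since $s_n=o(k)$, (6) gives $|\kappa_n(t)|\le2|S_n-H_n|$ for large $n$. In both cases, $|\lambda_n(t)|\le2(K\rho_n+K')$.

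**Step 2: $(\rho_n)$ is bounded.** By Step 1, (5) and (6), the sequence $(S_n/\rho_n)$ is tight. Suppose that $\rho_n\to\infty$ along a subsequence. By Helly's theorem and Lemma A.4(i), we may also suppose that

$$\lambda_n/\rho_n\to\lambda\quad\text{and}\quad(S_n/\rho_n,Z_n)\xrightarrow{d}(W+vZ,Z).$$

Now $V_n/\rho_n\xrightarrow{\mathbb P}0$. Lemma A.1, applied to $f_n/\rho_n$, therefore shows that almost surely

$$W+vZ=\int_0^Z\lambda\quad\text{in case (i)},\qquad W+vZ=\lambda(Z)\quad\text{in case (ii)}.$$

Thus $W$ is both a function of $Z$ and independent of $Z$, so it is a constant $w$.

In case (i), the function $z\mapsto\int_0^z\lambda$ is continuous, nonnegative and zero at $0$. This forces $w=v=0$. In case (ii), $z\lambda(z)\ge0$ for all $z$, which forces $w=0$ and $v\ge0$. If $v>0$, then $S_n/(v\rho_n)-Z_n\xrightarrow{\mathbb P}0$, which $\mathcal{NC}$ excludes.

In both cases, $S_n/\rho_n\xrightarrow{\mathbb P}0$ along the subsequence. But the definition of $\rho_n$ gives $\mathbb P(|S_n|\le\rho_n/2)<1/2$ whenever $\rho_n>2$, a contradiction. Hence $(\rho_n)$ is bounded, so $(S_n)$ is tight and $(\lambda_n)$ is pointwise bounded.

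**Step 3: every stated limit occurs.** By (iii), every limit of $(T_n,\tau_n)$ has the stated form. Conversely, let $W$ and a concave $\psi$ be given. Absorbing $\psi(0)$ in $W$, write $\psi(z)=vz-\int_0^zg$, with $g$ nondecreasing and $g(0)=0$. For large $n$, put

$$s=\lfloor n^{1/3}\rfloor,\qquad k=7s^2+1,\qquad x_i=g(i/s)/s+i/s^4\quad(|i|\le s^2).$$

Choose $L>\max_i|x_i|$, define $c$ by $(L+2c)s=v$, and put $L'=L+|c|+n$. Let the $e_i$ be independent symmetric signs, independent of $W$. The data consist of:

- the constants $x_i$;
- the $4s^2$ pairs $(Le_i,\ L'+ce_i)$;
- the observation $L'+\max(W,-n)$;
- enough copies of $-L$ to reach the sample size $n$.

The number of positive observations is $k+\frac12\sum_ie_i$, and $x_0=0$. Hence $u_n=0$, $s_n=s$ and $Z_n=\sum_ie_i/(2s)$, and $\mathcal M$ holds with $r_n=2$.

With $f_n$ the identity and a suitable $m_n$, we have $S_n=\max(W,-n)+vZ_n$. On $\{|Z_n|\le s\}$, the error $D_n$ equals $\sum_{i=1}^{sZ_n}x_i$ if $Z_n\ge0$, and $-\sum_{i=sZ_n+1}^0x_i$ otherwise. These Riemann sums equal $\int_0^{Z_n}g+o_{\mathbb P}(1)$. Thus $(T_n,\tau_n)\xrightarrow{d}(W+\psi(Z),Z)$. ∎

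**Proof of Theorem 2.2.** If $(S_n)$ is asymptotically Gaussian, so is $(S_n,Z_n)$. Indeed, in any limit $(W+vZ,Z)$, the vector $W$ is Gaussian by Cramér's theorem. The "if" parts and the expansions in (i) and (ii) now follow from (5), (6) and $\tau_n=Z_n+o_{\mathbb P}(1)$. Here monotonicity makes the assumed limits for $g_n$ and $\kappa_n$ locally uniform.

For the converse in (i), suppose that $(T_n)$ is asymptotically Gaussian. Take any subsequence as in Theorem 2.1(iii). By Cramér's theorem, $W$ and $\psi(Z)$ are Gaussian, where $\psi(z)=vz-\int_0^zg$.

Fix a coordinate, so that $\psi$ is real, continuous and concave. If $\psi(Z)$ is degenerate, then $\psi$ is constant. Otherwise $\psi$ is unbounded above, and concavity forces it to be monotone. Comparing quantile functions then shows that $\psi$ is affine. In both cases, $\int_0^zg$ is affine, nonnegative and zero at $0$, so it vanishes. By monotonicity, $g\equiv0$.

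Every subsequence thus has a further subsequence along which $g_n\to0$ and $S_n$ has a Gaussian limit. This proves (i).

For the converse in (ii), Theorem 2.1 provides subsequential limits $(W+vZ-\kappa(Z),Z)$. Being Gaussian, such a limit has the law of $(W'+v'Z,Z)$, with $W'$ Gaussian and independent of $Z$. Conditioning on $Z$ shows that $W+(v-v')z-\kappa(z)$ has the law of $W'$ for almost every $z$. Hence $W$ is Gaussian, and $\kappa$ agrees almost everywhere with an affine function. Monotonicity and $\kappa(0)=0$ give $\kappa(z)=z\kappa(1)$ for every $z$. The same subsequence argument completes (ii).

For (iii), put $\lambda_n=(q_n-x_n)/c_n$. If $\lambda_n(t)\to t$ for all $t$, monotonicity gives $\lambda_n(\tau_n)=\tau_n+o_{\mathbb P}(1)$. Conversely, suppose that $\lambda_n(\tau_n)\xrightarrow{d}Z$. If $\lambda_n(t)\le t-\epsilon$ along a subsequence, for some $\epsilon>0$, then

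$$\mathbb P(\lambda_n(\tau_n)\le t-\epsilon)\ge\mathbb P(\tau_n\le t)$$

along it. In the limit, $\Phi(t-\epsilon)\ge\Phi(t)$, which is false. The case $\lambda_n(t)\ge t+\epsilon$ is excluded in the same way. ∎

**Proof of Corollary 2.1.** We have $k\,\mathrm{ES}_n=kf_n(u_n)+\sum_i\mathbb EV_i$. Take $m_n=\sum_i\mathbb EV_i$. Then $T_n=k(\widehat{\mathrm{ES}}_n-\mathrm{ES}_n)$ and $S_n=\sum_i(V_i-\mathbb EV_i)$. Apply Theorem 2.2(i) and the Lindeberg–Feller theorem. ∎

**Proof of Theorem 2.3.** Use the representation $q_n(t)=u_n(1+\gamma t/\sqrt k)$, with $s_n=\sqrt k$. Then $\sqrt k(X_{n-k:n}/u_n-1)=\gamma\tau_n$. Regular variation gives $\kappa_{n,j}(t)\to(1-a_j\gamma)t$. By $\mathcal H(\gamma,R)$ and monotonicity,

$$\operatorname{Var}(Z_n(t)-Z_n)\le\frac1k\sum_i|p_i(1+\gamma t/\sqrt k)-p_i(1)|\to0.\tag{13}$$

**Step 1: the truncated statistic.** For $A>1$, put $V_i^A=f_n((X_i\vee u_n)\wedge Au_n)-f_n(u_n)$. Its $j$th coordinate is

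$$\frac1{c_j\sqrt k}\int_1^A\mathbb 1\{X_i>u_nx\}\frac{\phi_j'(u_nx)}{\phi_j'(u_n)}\,dx,$$

which is $O(k^{-1/2})$ uniformly. Let $S_n^A=\sum_i(V_i^A-\mathbb EV_i^A)$, and define $\Theta^A$ as $\Theta$ with the integrals stopped at $A$. The covariances of $(S_n^A,Z_n)$ converge by $\mathcal H(\gamma,R)$ and dominated convergence. Lindeberg's theorem gives

$$(S_n^A,Z_n-\mathbb EZ_n)\xrightarrow{d}(\Theta^A,\mathbb W(1)).\tag{14}$$

Since $\operatorname{Var}\mathbb W(x)\le x^{-1/\gamma}$ and $2a_j\gamma<1$, we have $\Theta^A\to\Theta$ in $L^2$ as $A\to\infty$. Note also that

$$(f_n(X_i)-f_n(u_n))\mathbb 1\{X_i>u_n\}=V_i^A+f_n(X_i\vee Au_n)-f_n(Au_n).\tag{15}$$

**Step 2: the threshold.** We have $\operatorname{Var}\mathbb W(1)=1-R(1,1)>0$. Thus (7), (13) and (14) give

$$\mathbb P(\tau_n\le t)=\mathbb P(\mathbb W(1)\le-\mathbb EZ_n(t))+o(1).$$

Hence $\tau_n\xrightarrow{d}\Psi$ if and only if $\mathbb EZ_n(t)\to\mu-t$ for all $t$, which is $\mathcal T(\mu)$. In particular, (3) implies $\mathcal T(\mu)$.

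Assume $\mathcal T(\mu)$ from now on. By (5),

$$S_n=T_n+o_{\mathbb P}(1)=H_n+\kappa_n(\tau_n)+o_{\mathbb P}(1).\tag{16}$$

**Step 3: $\mathcal U$ is sufficient.** Choose $A_n\to\infty$ so slowly that $(S_n^{A_n},Z_n-\mathbb EZ_n)\xrightarrow{d}(\Theta,\mathbb W(1))$ and $\sum_i\mathbb E\min(1,|\Delta_i(A_n)|^2)\to0$. By Fubini's theorem, there are deterministic vectors $y_i$ such that $G_i=f_n(X_i\vee A_nu_n)-y_i$ satisfies

$$\sum_i\mathbb E\min(1,|G_i|^2)\to0.$$

With probability tending to one, all $|G_i|$ are at most $1$. The covariance matrix of $\sum_iG_i\mathbb 1\{|G_i|\le1\}$ tends to zero. So $\sum_iG_i$ is deterministic up to $o_{\mathbb P}(1)$.

By (15), $S_n=S_n^{A_n}+o_{\mathbb P}(1)$ for a suitable $m_n$. Under the untruncated version of $\mathcal U$, Chebyshev's inequality gives this with $m_n=k\,\mathbb E\widehat e_n(u_n)$. Together with (13) and $\mathcal T(\mu)$, this proves (2). Theorem 1.1(ii) now gives (3) and $T_n\xrightarrow{d}\Theta$.

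**Step 4: $\mathcal U$ is necessary.** By (16), either (3) or $T_n\xrightarrow{d}\Theta$ implies $S_n\xrightarrow{d}\Theta$. It suffices to prove $\mathcal U$ in each coordinate, so take $d=1$. Put $\sigma^2=\operatorname{Var}\Theta$, $\sigma_A^2=\operatorname{Var}\Theta^A$ and $\Delta_i=\Delta_i(1)$. Then, locally uniformly in $t$,

$$\prod_i\mathbb E\cos(t\Delta_i)=|\mathbb Ee^{\mathrm itS_n}|^2\to e^{-\sigma^2t^2}.$$

Each factor lies in $[0,1]$, and $1-x\le-\log x$. So $\sum_i\mathbb E(1-\cos t\Delta_i)\le\sigma^2t^2+o(1)$, locally uniformly. Average this over $t\in[0,\epsilon]$, where $0<\epsilon\le1$, and use

$$1-\frac{\sin\epsilon x}{\epsilon x}\ge\frac{\epsilon^2}6\Big(1-\frac{\epsilon^2}{20}\Big)\min(1,x^2).$$

Letting $n\to\infty$ and then $\epsilon\to0$ yields $\limsup_n\sum_i\mathbb E\min(1,\Delta_i^2)\le2\sigma^2$.

By (15), $\Delta_i=\Delta_i'+\Delta_i(A)$, where $\Delta_i'$ is the symmetrization of $V_i^A$. The two terms never have opposite signs, because both are increments of nondecreasing functions between $X_i'$ and $X_i$. For large $n$, all $(\Delta_i')^2$ are at most $1/2$. Therefore

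$$\min(1,\Delta_i^2)\ge(\Delta_i')^2+\tfrac12\min(1,\Delta_i(A)^2).$$

Since $\sum_i\mathbb E(\Delta_i')^2\to2\sigma_A^2$, we obtain

$$\limsup_n\sum_i\mathbb E\min(1,\Delta_i(A)^2)\le4(\sigma^2-\sigma_A^2).$$

The right-hand side tends to $0$ as $A\to\infty$. ∎

## C Proofs for the examples

**Proof of Theorem 3.1.** For $x$ bounded away from $0$ and large $n$,

$$\sum_ip_i(x)=(k-n_1k/n)\,x^{-1/\gamma}+\nu_nx^{-1/\xi},$$

and $n_1k/n=\nu_n(k/n)^{1-\gamma/\xi}=o(\sqrt k)$. Since $\max_ip_i(x)\to0$, both $\mathcal H(\gamma,0)$ and $\mathcal T(\mu)$ hold.

Apply Theorem 2.3 with $\phi_1$ the identity. Let $\Pi_a$ have survival function $x^{-1/a}$ on $[1,\infty)$. Then $\operatorname{Var}(c_1\Theta_1)=\mathbb E(\Pi_\gamma-1)^2$, which is the stated variance. It remains to decide when $\mathcal U$ holds.

If $V\ge0$ satisfies $\mathbb P(V=0)\ge1/2$ and $V'$ is an independent copy, then

$$\tfrac12\mathbb E\min(1,V^2)\le\mathbb E\min(1,(V-V')^2)\le2\,\mathbb E\min(1,V^2).$$

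Up to constant factors independent of $A$, the sum in $\mathcal U$ is therefore, for large $n$,

$$k\,\mathbb E\min\{1,(\Pi_\gamma-A)_+^2/k\}+\nu_n\int_0^12y\,(A+y\sqrt k)^{-1/\xi}\,dy.$$

The first term is at most $\mathbb E(\Pi_\gamma-A)_+^2$, which tends to $0$ as $A\to\infty$. If $\xi\le1/2$, the second term is $O(\nu_nk^{-1}\log k)=o(1)$. If $\xi>1/2$, it equals $(1+o(1))\,2\nu_nk^{-1/(2\xi)}/(2-1/\xi)$ for each fixed $A$. In all cases, $\mathcal U$ is equivalent to $\nu_n=o(k^{1/(2\xi)})$. ∎

**Proof of Theorem 3.2.** Write $\epsilon=\epsilon_n$ and $c=\mathbb Ee^{\epsilon V_1}\to1$. Put $\pi_y(z)=\mathbb P(z<ye^{\epsilon V_1})$, so that $\mathbb P(X_i>(n/y)^\gamma)=\pi_y(i)$. The function $\pi_y$ is nonincreasing, with integral $cy$ over $(0,\infty)$. Hence, uniformly in $0<y\le n/2$,

$$M(y):=\sum_{i=1}^n\pi_y(i)=cy+O(1),$$

and $M(y)=0$ for $y\le e^{-\epsilon}$.

Use the canonical representation, and write $q_n(t)=(n/y_t)^\gamma$. Since $F_n$ is continuous, $cy_t=k-s_nt+O(1)$ for each fixed $t$. The function $\pi_y(1-\pi_y)$ has total variation at most $1/2$, so

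$$s_n^2=y_0\epsilon\int_0^1v(1-v)e^{\epsilon v}\,dv+O(1)\sim k\epsilon/6\to\infty.$$

Thus $\mathcal M$ holds. Take $f_n(x)=\log(x\vee1)/(\gamma s_n)$ and $m_n=k/s_n$. Then $\kappa_n(t)=(k/s_n)\log(y_0/y_t)\to t$.

For large $n$, at most $2k$ observations can exceed $u_n$, and each $\log X_i$ lies in an interval of length $\gamma\epsilon$. Hence $\operatorname{Var}S_n\le2k\epsilon^2/s_n^2\to0$. Moreover,

$$\mathbb ES_n=\frac1{s_n}\Big(\int_0^{y_0}M(y)\frac{dy}y-k\Big)=O\Big(\frac{\log k}{s_n}\Big)\to0.$$

So $S_n\xrightarrow{\mathbb P}0$, and Theorem 2.2(ii) gives

$$\frac k{\gamma s_n}(\widehat\gamma_n(k)-\gamma)=H_n=-Z_n+o_{\mathbb P}(1).$$

Since $k/s_n\sim\sqrt{6k/\epsilon}$ and $Z_n\xrightarrow{d}Z$, the result follows. ∎
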